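# Midpoint Moment Bounds and the Guaranteed Gain from Symmetry and Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much symmetry and unimodality are guaranteed to improve the optimal upper bound on a tail probability, given the first $2n$ moments. Popescu [16] computed the improved bounds by semidefinite programming. For the normal distribution and up to ten moments, she observed that they remove at least 75% of the error of the bound for arbitrary distributions. We prove that, for every $n$ and every threshold above the mode, the tail probability of a symmetric unimodal distribution lies in the lower half of the Chebyshev–Markov interval. Hence at least 50% of the error is always removed. This constant is optimal for each $n$, and it remains optimal for every subclass formed by the scale mixtures of one density. For the normal distribution, the improvement falls below 75% with fourteen moments, and its infimum over positive thresholds converges to $1-1/e$ as $n\to\infty$.

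## 1 Introduction

The Chebyshev–Markov problem asks for the range of a tail probability when only the first $2n$ moments of a distribution $\mu$ are known. Write $\nu\sim\mu$ if $\nu$ has the same moments up to order $2n$. The endpoints of the range are

$$A(a)=\sup_{\nu\sim\mu}\nu[a,\infty),\qquad B(a)=\inf_{\nu\sim\mu}\nu(a,\infty).$$

If $\mu$ is known to be symmetric and unimodal about $0$, the supremum can be restricted to distributions of that shape. This gives a better bound $SU(a)$, which Popescu [16] expresses as a semidefinite program (SDP). She measures the benefit by the share of the error that is removed,

$$\Delta_{2n}(a)=\frac{A(a)-SU(a)}{A(a)-F(a)},\qquad F(a)=\mu[a,\infty). \tag{1}$$

In her experiments $\mu$ is normal and $2n\le10$, and every tabulated value is at least 75%. This figure is the closing claim of her paper. It raises two questions: is a fixed share of the error removed for all moment data, and does 75% persist for the normal distribution?

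Our main result (Theorem 1) settles the first question. It implies that for all $n$ and all $a>0$,

$$SU(a)\le \frac{A(a)+B(a)}{2}. \tag{2}$$

In fact, the midpoint bounds the tail of any distribution that has no atom at $a$ and whose part to the left of $a$ dominates the mirror image of its part to the right. It follows that $\Delta_{2n}(a)\ge1/2$. Theorem 2 shows that this cannot be improved for any $n$, even if the density is also known to be convex on each side of the mode, or to be a scale mixture of normals.

The answer to the second question is negative. For the normal distribution, Theorem 3 gives

$$\Delta_{14}(17/4)<\frac34,\qquad \lim_{n\to\infty}\ \inf_{a>0}\Delta_{2n}(a)=1-\frac1e\approx63.2\%.$$

The gain from shape information is well understood for two moments. This line of work starts with Gauss's factor $4/9$; see Ion, Klaassen and van den Heuvel [10] and, for recent results, Grechuk and Zabarankin [8]. For higher moments, Karlin and Studden [11] characterize optimal bounds, and Bertsimas and Popescu [2] and Popescu [16] compute them. We know of no earlier comparison between $SU$ and $A$ that is uniform in the number of moments and in their values.

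Inequality (2) also halves the range allowed by the Chebyshev–Markov–Stieltjes separation theorem. Gilboa and Peled [6] refine that theorem in another direction, by differentiating it for sufficiently regular weights. Förster and Petras [5] obtain fine estimates of Gaussian quadrature weights in the ultraspherical case. Lindsay and Basak [14] study the width $A-B$ for normal moments. The midpoint has long served as a numerical estimate of a distribution function (Langhoff [12]), and our result gives the sign of its error. The constant $e$ also appears in the tail comparison inequalities of Kemperman and Pinelis (see [15]).

Moment inequalities are usually proved by exhibiting a dual feasible polynomial. We obtain (2) from a minimum principle instead. We deform the distribution into one that is symmetric about the threshold, while the highest moment is allowed to grow. A representation of interpolating polynomials by Laplace transforms, an idea taken from Graham and Vaaler [7] and Holt and Vaaler [9], then excludes a negative minimum.

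Section 2 reviews the bounds for arbitrary distributions, and Section 3 proves the midpoint inequality. Section 4 derives the sharp guarantee. Section 5 treats the normal distribution, with two proofs deferred to the appendices.

## 2 Moment Bounds for Arbitrary Distributions

### 2.1 Setting and Notation

Throughout, $\mu$ is a finite Borel measure on $\mathbf R$ with a finite moment of order $2n$ and at least $n+1$ support points. Its mass counts as the moment of order zero. We write $x^+=\max(x,0)$.

"Symmetric unimodal" refers to the center $0$. By Khintchine's theorem [4], these distributions are the mixtures of uniform distributions on $[-t,t]$, $t\ge0$, where $t=0$ gives the Dirac measure $\delta_0$.

A linear functional $L$ on polynomials of degree at most $2n$ is *positive definite* if $L(p^2)>0$ for every nonzero $p$ of degree at most $n$. Integration against $\mu$ is an example. Let $p_0,\dots,p_n$ be the orthonormal polynomials of $L$. Given a threshold $a$, put

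$$K(x,y)=\sum_{j=0}^np_j(x)p_j(y),\qquad \lambda(x)=\frac1{K(x,x)},\qquad \ell(x)=\frac{K(x,a)}{K(a,a)}.$$

Thus $\ell(a)=1$ and $L(\ell^2)=\lambda(a)$.

### 2.2 Review of the Chebyshev–Markov Bounds

The following facts are classical; see Akhiezer [1] (Chapters 1 and 2) and [11].

**Proposition 1 (Canonical Quadrature)** *The polynomial $\ell$ has degree $d=n$ if $p_n(a)\ne0$, and $d=n-1$ otherwise. Its zeros $x_1,\dots,x_d$ are real and simple. Together with $x_0=a$ they are called the nodes at $a$, and their weights are $w_j=\lambda(x_j)$.*

(a) *We have $L(p)=\sum_jw_jp(x_j)$ for $\deg p\le n+d$, and $K(x_i,x_j)=0$ for $i\ne j$. The nodes strictly interlace with the zeros of $p_n$ if $d=n$, and coincide with them otherwise.*

(b) *If $L$ is integration against $\mu$, then $A(a)=\sum_{x_j\ge a}w_j$ and $B(a)=A(a)-\lambda(a)$.*

Let $Q$ be the polynomial of degree at most $2d$ with $Q(a)=1$ that matches the value and the derivative of $\mathbf 1_{[a,\infty)}$ at $x_1,\dots,x_d$. We define

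$$H(L)=L\left(Q-\tfrac12\ell^2\right)=\sum_{x_j>a}w_j+\tfrac12w_0 .$$

When $L$ is integration against $\mu$, we have $A(a)=L(Q)$ and $H(L)=(A(a)+B(a))/2$.

## 3 A Midpoint Inequality

### 3.1 The Error of the Optimal Polynomial

Let $\Gamma_1,\dots,\Gamma_d$ be independent random variables with density $ye^{-y}$ on $(0,\infty)$. Define

$$Y=\sum_{j=1}^d\frac{\Gamma_j}{a-x_j},\qquad \theta_\infty=P(Y>0),$$

$$\theta(x)=\begin{cases}E\min\left(1,e^{-(x-a)Y}\right),&x<a,\\[1mm] 1-E\min\left(1,e^{-(x-a)Y}\right),&x\ge a.\end{cases} \tag{3}$$

Clearly $\theta_\infty\le\theta\le1$ on $(-\infty,a)$, while on $[a,\infty)$ the function $\theta$ increases from $0$ to $\theta_\infty$. On any interval around $a$ that is free of zeros of $\ell$,

$$Ee^{-(x-a)Y}=\ell(x)^{-2}. \tag{4}$$

The next lemma is a polynomial form of the interpolation formulas in [7, 9].

**Lemma 1** *We have $Q=\mathbf 1_{[a,\infty)}+\theta\ell^2$. If $d\ge1$, then $\deg(Q-\theta_\infty\ell^2)<2d$ and $Q'(a)=EY^+$.*

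**Proof:** The case $d=0$ is trivial. Let $d\ge1$, and translate so that $a=0$. Expand $\ell^{-2}=r_-+r_+$ in partial fractions, where $r_-$ collects the poles at positive nodes and $r_+$ those at negative nodes.

Each term $(1-x/x_j)^{-i}$, $i=1,2$, is the Laplace transform of a density. This density lives on the negative half-line if $x_j>0$, and on the positive half-line if $x_j<0$. By (4) and uniqueness of Laplace transforms,

$$r_-(x)=E[e^{-xY};Y<0]\quad(x\le0),\qquad r_+(x)=E[e^{-xY};Y>0]\quad(x\ge0).$$

Now consider

$$\ell^2(\theta_\infty+r_-)=1+\ell^2(\theta_\infty-r_+).$$

This is a polynomial of degree at most $2d$ with value $1$ at $0$. The left side shows that it vanishes doubly at the negative nodes. The right side shows that it has value $1$ and derivative $0$ at the positive nodes. Hence it equals $Q$.

Since $\theta=\theta_\infty+r_-$ for $x<0$ and $\theta=\theta_\infty-r_+$ for $x\ge0$, the first claim follows. The other two hold because $r_-$ vanishes at infinity, $r_+(0)=\theta_\infty$ and $r_+'(0)=-EY^+$. $\square$

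In particular, every $\nu\sim\mu$ satisfies

$$A(a)-\nu[a,\infty)=\int\theta\ell^2d\nu\le\int\ell^2d\nu=\lambda(a). \tag{5}$$

**Lemma 2** (a) *Among the polynomials $\ell$ of Proposition 1 of bounded degree, $Q$ depends continuously on $\ell$, even where the degree of $\ell$ drops. In particular, $H$ is continuous.*

(b) *If $d=n$, the derivative of $H$ at $L$ in the direction of a functional $L'$ is $L'(Q-\frac12\ell^2)$.*

**Proof:** (a) Let $\ell_i\to\ell$. By Lemma 1, $0\le Q_i-\mathbf 1_{[a,\infty)}\le\ell_i^2$, so the coefficients of $Q_i$ are bounded. Any limit point equals $1$ at $a$ and satisfies the same inequalities with $\ell$. These force its degree to be at most $2\deg\ell$, and they force the interpolation conditions at the zeros of $\ell$. So the limit point is $Q$.

(b) For small $s$, the nodes and weights of $L+sL'$ are smooth in $s$, and $x_0=a$ stays fixed. Keep $\Pi=Q-\frac12\ell^2$ at its value for $s=0$, and differentiate

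$$\sum_jw_j(s)\Pi(x_j(s))=(L+sL')(\Pi).$$

Since $\Pi'(x_j)=0$ for $j\ge1$, we get $\sum_jw_j'(0)\Pi(x_j)=L'(\Pi)$. The values $\Pi(x_j)$ are $0$ to the left of $a$, $\frac12$ at $a$, and $1$ to the right. Hence the sum is the derivative of $H$. $\square$

### 3.2 The Main Result

**Assumption [R]** *For every Borel set $S\subseteq(0,\infty)$, we have $\mu(a+S)\le\mu(a-S)$.*

**Theorem 1 (Midpoint Bound)** *If $\mu$ satisfies Assumption* [**R**] *at $a$, then for every $n\ge0$ allowed by Section 2.1,*

$$\mu(a,\infty)+\tfrac12\mu\{a\}\le\frac{A(a)+B(a)}2 .$$

*Equality holds if $\mu$ is symmetric about $a$.*

**Proof:** Take $a=0$. If $L$ vanishes on odd polynomials, then $\ell$ and $\lambda$ are even, so $H(L)=L(1)/2$. This gives the equality case.

In general, let $\sigma$ be the symmetric measure that agrees with $\mu$ on $[0,\infty)$. By [**R**], $\beta=\mu-\sigma$ is a nonnegative measure on $(-\infty,0)$. The left side of the inequality is $\sigma(\mathbf R)/2$. We may assume that $\sigma$ has infinite support: add a small multiple of the normal distribution to $\mu$ and $\sigma$, and use Lemma 2(a) to pass to the limit.

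We use induction on $n$. For $n=0$ the right side is $\mu(\mathbf R)/2\ge\sigma(\mathbf R)/2$. For $n\ge1$, $t\in[0,1]$ and $\tau\ge0$, define

$$L_{t,\tau}(p)=\int p\,d(\sigma+t\beta)+\tau\,[x^{2n}]p,\qquad \Psi(t,\tau)=H(L_{t,\tau})-\tfrac12\sigma(\mathbf R),$$

where $[x^{2n}]p$ is the coefficient of $x^{2n}$ in $p$. These functionals are positive definite. We must show that $\Psi(1,0)\ge0$.

*Step 1: compactification.* Let $\pi_j$ be the monic orthogonal polynomials of $\sigma+t\beta$, and $g_j$ their squared norms. Both are continuous in $t$. The parameter $\tau$ changes only the last norm, so

$$K(x,0)=\sum_{j<n}\frac{\pi_j(0)\pi_j(x)}{g_j}+\frac{\pi_n(0)\pi_n(x)}{g_n+\tau}. \tag{6}$$

Thus $\ell$ extends continuously to the compact set $[0,1]\times[0,\infty]$, and by Lemma 2(a) so does $Q$. The coefficient $\gamma=[x^n]\ell$ is $O(1/\tau)$, uniformly in $t$. By Lemma 1,

$$\tau\left|[x^{2n}](Q-\tfrac12\ell^2)\right|\le\tau\gamma^2/2\to0\qquad(\tau\to\infty).$$

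Hence $\Psi$ also extends continuously.

*Step 2: boundary values.* By symmetry, $\Psi(0,\tau)=0$. If $\tau=\infty$ or $\pi_n(0)=0$, the last term of (6) disappears. Then $H$ is the midpoint for the first $2n-2$ moments of $\sigma+t\beta$, and $\Psi\ge0$ by the induction hypothesis.

*Step 3: no negative minimum.* Suppose that $\Psi(1,0)<0$. For small $\eta>0$, the function $\Psi(t,\tau)+\eta t$ then has a negative minimum. By Step 2, a minimizer has $t>0$, $\tau<\infty$ and $d=n$. Since $\tau$ can be increased and $t$ decreased,

$$\partial_\tau\Psi\ge0,\qquad\partial_t\Psi\le-\eta.$$

Lemmas 1 and 2(b) give

$$\partial_\tau\Psi=\left(\theta_\infty-\tfrac12\right)\gamma^2,\qquad \partial_t\Psi=\int_{(-\infty,0)}\left(\theta-\tfrac12\right)\ell^2d\beta .$$

As $\gamma\neq0$, the first formula yields $\theta_\infty\ge\frac12$. But $\theta\ge\theta_\infty$ on the negative half-line, so $\partial_t\Psi\ge0$. This is a contradiction. $\square$

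For example, consider a Gaussian quadrature rule for an even weight function $f$ that decreases on $[0,\infty)$. At every positive node $x_i$,

$$\sum_{x_j>x_i}w_j\ \le\ \int_{x_i}^\infty f(x)\,dx\ \le\ \sum_{x_j>x_i}w_j+\frac{w_i}2 .$$

The classical separation theorem has $w_i$ in place of $w_i/2$.

## 4 The Guaranteed Gain for Symmetric Unimodal Distributions

Let $V$ be a random variable with a symmetric unimodal density and a finite moment of order $2n$. Denote by $\mathcal P_V$ the convex class of distributions of $VZ$, where $Z\ge0$ is independent of $V$.

A uniform $V$ generates all symmetric unimodal distributions. A triangular $V$ generates those whose density is also convex on each side of the mode, as in [16, Section 5]. A normal $V$ generates the normal scale mixtures. An atom at $0$ is allowed in each case.

For $\mu\in\mathcal P_V$, $\mu\ne\delta_0$, define $\Delta^V_{2n}(a)$ by (1), with $SU$ replaced by the optimal bound $SU^V$ over $\mathcal P_V$. The denominator is positive for $a>0$, by (5), because $\theta\ell^2>0$ almost everywhere to the left of $a$.

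**Theorem 2 (Sharp Guarantee)** *Let $n\ge1$.*

(a) *For every symmetric unimodal distribution $\mu\ne\delta_0$ with a finite moment of order $2n$, and every $a>0$, inequality* (2) *holds and $\Delta_{2n}(a)\ge\frac12$.*

(b) *For every $V$ as above, the infimum of $\Delta^V_{2n}(a)$ over all such $\mu\in\mathcal P_V$ and all $a>0$ equals $\frac12$.*

**Proof:** (a) Every symmetric unimodal $\nu\sim\mu$ satisfies [**R**] at $a$, since $|a-s|\le a+s$ for $s>0$. It has no atom at $a$. So Theorem 1 gives (2), that is, $A(a)-SU(a)\ge\lambda(a)/2$. By (5), $A(a)-F(a)\le\lambda(a)$.

(b) The lower bound follows from (a), because $SU^V\le SU$. For the upper bound, let $Z$ be $0$ with probability $1-\epsilon$ and uniform on $[0,1]$ otherwise. Let $\mu$ be the distribution of $VZ$, so that $F(a)\le\epsilon/2$ for $a>0$.

Let $Z'$ be distributed according to the $(n+1)$-point Gaussian quadrature rule of $Z$. Its nodes lie in the open interval $(0,1)$, and $VZ'$ has the same first $2n$ moments as $VZ$. As $a\downarrow0$, we have $P(VZ'\ge a)\to\frac12$. Since $A-F\le1$,

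$$\Delta^V_{2n}(a)\le1-\left(SU^V(a)-F(a)\right)\le\tfrac12+\tfrac\epsilon2+o(1).$$

Letting $\epsilon\to0$ completes the proof. $\square$

Neither shape property gives any guarantee by itself.

**Proposition 2** *Let $n\ge1$. Replace $SU$ in* (1) *by the optimal bound over symmetric distributions, or by the optimal bound over unimodal distributions with mode $0$. In both cases, the infimum of* (1) *over symmetric unimodal $\mu$ and $a>0$ is zero.*

**Proof:** For symmetry, let $\mu$ be normal and let $a$ be a positive zero of $p_{n+1}$. The canonical quadrature at $a$ is the Gaussian rule. It is symmetric and attains $A(a)$.

For unimodality, let $Z$ be $0$ with probability $1-\epsilon$ and standard normal otherwise. Let $\mu$ be the distribution of $UZ$, with $U$ independent and uniform on $[0,1]$. The function $\lambda$ of $Z$ is continuous, and $\lambda(0)\ge1-\epsilon$. So for small $b>0$, Proposition 1 gives a variable $Z'$ with the same first $2n$ moments as $Z$ and $P(Z'=b)\ge1-2\epsilon$.

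The variable $UZ'$ is unimodal, has the moments of $\mu$, and satisfies $P(UZ'\ge a)\ge(1-2\epsilon)(1-a/b)$. Meanwhile $F(a)\le\epsilon/2$. Let $a\to0$, and then $\epsilon\to0$. $\square$

## 5 The Normal Benchmark

We now let $\mu$ be the standard normal distribution, with density $\varphi$. Then $p_j=He_j/\sqrt{j!}$, where $He_j$ are the monic Hermite polynomials.

**Theorem 3 (Normal Moments)** *For the standard normal distribution:*

(a) $\Delta_{14}(17/4)<3/4$.

(b) $\displaystyle\lim_{n\to\infty}\inf_{a>0}\Delta_{2n}(a)=1-1/e$.

### 5.1 An Example with Fourteen Moments

**Lemma 3** *Let $z>0$ be a node of the $(n+2)$-point Gaussian rule of $\mu$, with weight $w$. Then $SU(a)\ge wz(z-a)$ for $0<a<z$.*

**Proof:** Denote the nodes and weights of the rule by $z_i$ and $\omega_i$. The function $g=\sum_{z_i>0}\omega_iz_i\mathbf 1_{[-z_i,z_i]}$ is even and unimodal. The rule is symmetric and exact up to degree $2n+3$, so for $0\le j\le n$,

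$$\int x^{2j}g(x)\,dx=\frac1{2j+1}\sum_i\omega_iz_i^{2j+2}=\frac{(2j+1)!!}{2j+1}=\int x^{2j}d\mu .$$

Thus $g$ is a feasible density. The term with $z_i=z$ contributes $wz(z-a)$ to its tail. $\square$

**Proof of Theorem 3(a):** Let $n=7$ and $a=17/4$. We have $He_9(x)=xq(x^2)$, where

$$q(y)=y^4-36y^3+378y^2-1260y+945.$$

Since $q(20.36)<0<q(20.37)$, there is a node $z>4.512$ with $y=z^2\in(20.36,20.37)$. Its weight is $w=8!/(9He_8(z)^2)$. Using $q(y)=0$,

$$0<He_8(z)=8y^3-168y^2+840y-840<14180.$$

So $w>2.228\cdot10^{-5}$, and Lemma 3 gives $SU(a)>2.63\cdot10^{-5}$.

The values $He_0(a),\dots,He_7(a)$, truncated to three decimals, are

$$1,\quad 4.25,\quad 17.062,\quad 64.015,\quad 220.878,\quad 682.672,\quad 1796.965,\quad 3541.064.$$

They are all positive, so $a$ exceeds every zero of $He_7$. By interlacing, $a$ is the largest node at $a$. Also $K(a,a)=\sum_jHe_j(a)^2/j!>13736.8$. Therefore $A(a)=\lambda(a)<7.28\cdot10^{-5}$.

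Finally, the Mills ratio bound gives $F(a)<\varphi(a)(a^{-1}-a^{-3}+3a^{-5})<1.08\cdot10^{-5}$. The ratio $(SU-F)/(A-F)$ increases in $SU$ and decreases in $A$ and $F$. Hence

$$1-\Delta_{14}(a)>\frac{2.63-1.08}{7.28-1.08}=\frac14.\qquad\square$$

### 5.2 Many Moments

We use the sine kernel limit for Hermite polynomials. It holds uniformly on compact subsets of the rescaled bulk; see Deift [3] (Chapter 8) and Levin and Lubinsky [13].

**Proposition 3** *Let $a=a_n$ satisfy $a/(2\sqrt n)\to c\in[0,1)$, and put $r=\pi/\sqrt{n(1-c^2)}$. For $x=a+r\xi$ and $y=a+r\zeta$, uniformly for bounded real $\xi$ and $\zeta$,*

$$rK(x,y)\sqrt{\varphi(x)\varphi(y)}\to\frac{\sin\pi(\xi-\zeta)}{\pi(\xi-\zeta)} .$$

Put $h=\lim ar=2\pi c/\sqrt{1-c^2}$. Since $\varphi(a+r\xi)/\varphi(a)\to e^{-h\xi}$, we obtain, locally uniformly in $\xi$,

$$\frac{\lambda(a+r\xi)}{r\varphi(a)}\to e^{-h\xi},\qquad \ell(a+r\xi)\to e^{h\xi/2}\,\frac{\sin\pi\xi}{\pi\xi}. \tag{7}$$

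If $c>0$, then $aF(a)/\varphi(a)\to1$, and so $F(a)/\lambda(a)\to1/h$.

**Proof of Theorem 3(b), upper bound:** Fix $c\in(0,1)$. By the semicircle law for Hermite zeros, we can choose zeros $z=z_n$ of $p_{n+2}$ with $z/(2\sqrt n)\to c$. Put $a=z-1/z$.

By Lemma 3, $SU(a)\ge w$, where $w=1/\sum_{j\le n+1}p_j(z)^2$. Proposition 3, applied with $n+1$ in place of $n$, gives $w/(r\varphi(z))\to1$. Hence $w/\lambda(a)\to1/e$. By (5),

$$1-\Delta_{2n}(a)\ge\frac{SU(a)-F(a)}{\lambda(a)}\ge\frac1e-\frac1h-o(1).$$

As $c\uparrow1$ we have $h\to\infty$. Therefore $\limsup_n\inf_a\Delta_{2n}(a)\le1-1/e$. $\square$

The matching lower bound must cover every sequence of thresholds. It is proved in Appendix B.

## 6 Conclusions

For any even number of moments and any threshold above the mode, symmetry and unimodality together remove at least half of the error of the optimal tail bound. Neither property alone guarantees any gain, and restricting to the scale mixtures of one density does not raise the guarantee. For normal moments, the 75% observed in [16] fails at order fourteen, and the limiting constant is $1-1/e$. We have not determined whether $\Delta_{2n}(a)\ge1-1/e$ holds for the normal distribution at every finite $n$.

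## Appendix A. A Shifted Threshold Bound

The following lemma compares $SU$ with the value of $A$ at a larger threshold.

**Lemma 4** *Let $\mu$ be symmetric unimodal. Form the nodes, $\ell$, $Q$ and $Y$ at a threshold $z$, and suppose that some node lies to the left of $z$. Put $b=P(Y>0)/EY^+$. If $\alpha=z-b>0$, then*

$$SU(\alpha)\le A(z)+\frac2\alpha\left(bA(z)+\int(x-z)^+d\mu\right).$$

**Proof:** Define

$$S=(x-z)(Q-\theta_\infty\ell^2),\qquad R=bQ+S.$$

By Lemma 1, both polynomials have degree at most $2d$, and

$$S-(x-z)^+=(x-z)(\theta-\theta_\infty)\ell^2\le0. \tag{8}$$

The polynomial $R$ vanishes doubly at the $i\ge1$ nodes to the left of $z$. The polynomial $R-(x-\alpha)$ vanishes doubly at the other $i'=d+1-i$ nodes. At $z$ itself, this holds because $R(z)=b$ and $R'(z)=bEY^++1-\theta_\infty=1$.

We claim that $R\ge(x-\alpha)^+$. By Rolle's theorem, $R''$ has $2i-2$ zeros strictly inside the span of the first group of nodes, and $2i'-2$ strictly inside the span of the second. Since $R''\not\equiv0$ and $\deg R''\le2d-2$, it has no further zeros, even counting multiplicity.

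Let $x^-$ be the node preceding $z$. On $[x^-,z]$ the slope of $R$ passes from $0$ to $1$, so $R''>0$ there. On this interval $R$ thus lies above both tangents, $0$ and $x-\alpha$. In particular $x^-\le\alpha$.

An additional zero of $R$ on $(-\infty,x^-]$, or of $R-(x-\alpha)$ on $[z,\infty)$, counted with multiplicity, would produce an additional zero of $R''$. So neither function changes sign on its half-line. Both are nonnegative near the finite endpoint, where $R''>0$. This proves the claim.

If $\nu$ is uniform on $[-t,t]$, $t\ge0$, then

$$\int(xR)'d\nu=\frac{R(t)+R(-t)}2\ge\frac{(t-\alpha)^+}2\ge\alpha\,\nu[\alpha,\infty).$$

By mixing, $\int(xR)'d\nu\ge\alpha\,\nu[\alpha,\infty)$ for every symmetric unimodal $\nu\sim\mu$. Proposition 1 evaluates the left side as

$$\sum_{x_j\ge z}w_j(2x_j-\alpha)=(\alpha+2b)A(z)+2\int S\,d\mu .$$

The lemma now follows from (8). $\square$

## Appendix B. Proof of the Lower Bound in Theorem 3(b)

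It suffices to show that $\liminf\Delta_{2n}(a)\ge1-1/e$ along any sequence $n\to\infty$, $a=a_n>0$, for which $a/(2\sqrt n)\to c\in[0,\infty]$.

Suppose first that $c<1$. By (4) and (7), for $|\xi|\le\frac12$,

$$Ee^{-\xi rY}\to e^{-h\xi}\left(\frac{\pi\xi}{\sin\pi\xi}\right)^2 .$$

Therefore $rY$ converges in distribution to $h+\Lambda$, where $\Lambda$ is the sum of two independent standard logistic variables. The variables $rY$ are also uniformly integrable. The variable $\Lambda$ is symmetric, and

$$P(\Lambda\le h)=\int_0^\infty\frac{dx}{(1+e^{-h}x)(1+x)^2}=\frac{d}{dh}\,\frac h{1-e^{-h}},\qquad E(h+\Lambda)^+=\frac h{1-e^{-h}}. \tag{9}$$

**Case 1: $c=0$.** Here $h=0$. In the variable $\xi=(x-a)/r$, the probability density $\ell^2\varphi/\lambda(a)$ converges pointwise to the probability density $(\sin\pi\xi/\pi\xi)^2$. By Scheffé's lemma, it converges in $L^1$.

The bounded functions $\theta(a+r\xi)$ converge pointwise to the function $\theta_0(\xi)$ given by (3) with threshold $0$ and $Y=\Lambda$. Since $\Lambda$ is symmetric, $\theta_0(\xi)+\theta_0(-\xi)=1$ for $\xi\ne0$. So (5) yields $(A(a)-F(a))/\lambda(a)\to\frac12$.

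By (2), $A(a)-SU(a)\ge\lambda(a)/2$. Hence $\Delta_{2n}(a)\to1$.

**Case 2: $0<c<1$.** By (7), in any bounded range of $\xi$ the nodes approach the integers, and there is a node near each integer. There is only one, because $K$ vanishes at pairs of distinct nodes, which Proposition 3 excludes at distance $o(r)$.

The weight of the node near $\xi=j$, divided by $\lambda(a)$, tends to $e^{-jh}$. Let $x$ be the node near $\xi=J$. The quadrature at $x$ has the same nodes, so the total weight beyond $x$ is $B(x)\le F(x)$. Moreover $F(x)/\lambda(a)\to e^{-Jh}/h$. Letting $J\to\infty$, we find

$$\frac{A(a)}{\lambda(a)}\to\frac1{1-e^{-h}},\qquad \frac{F(a)}{A(a)}\to v:=\frac{1-e^{-h}}h\in(0,1).$$

Put $u^*=1-h/(e^h-1)$. Fix $u\in(0,u^*)$ and let $z=a+u/a$. The same limits hold at $z$, with the same $r$ and $h$, so $A(z)/A(a)\to e^{-u}$.

Apply Lemma 4 at $z$. By (9),

$$ab\to\frac{h\,P(h+\Lambda>0)}{E(h+\Lambda)^+}=u^*>u .$$

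So $\alpha=z-b<a$ for large $n$, while $b\to0$ and $\alpha\to\infty$. For the normal distribution, $\int(x-z)^+d\mu\le F(z)/z\le A(z)/z$. Therefore

$$SU(a)\le SU(\alpha)\le(1+o(1))A(z).$$

Letting $u\uparrow u^*$ gives $\limsup SU(a)/A(a)\le e^{-u^*}$.

The inequality $h\le2\sinh(h/2)$ is equivalent to $h/(e^h-1)\le v$. Together with convexity of the exponential, it gives

$$e^{-u^*}\le e^{v-1}\le v+\frac{1-v}e.$$

Consequently,

$$\limsup\,(1-\Delta_{2n}(a))\le\frac{e^{-u^*}-v}{1-v}\le\frac1e .$$

**Case 3: $1\le c\le\infty$.** The mean and variance of $Y$ are

$$m=\sum_{j\ge1}\frac2{a-x_j}=2\ell'(a),\qquad s^2=\sum_{j\ge1}\frac2{(a-x_j)^2}=2\ell'(a)^2-2\ell''(a).$$

We first show that

$$am\to+\infty,\qquad s/m\to0. \tag{10}$$

Suppose $c>1$. The zeros of $p_n$ lie in $(-2\sqrt n,2\sqrt n)$. By interlacing, $n-1$ of the nodes $x_1,\dots,x_n$ lie in this interval, and the remaining one lies to their left. Hence

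$$m\ge\frac{2(n-1)}{a+2\sqrt n},\qquad s^2\le\frac{2n}{(a-2\sqrt n)^2},$$

and (10) follows.

Suppose $c=1$. We use the identities

$$xp_j=\sqrt{j+1}\,p_{j+1}+\sqrt j\,p_{j-1},\qquad p_j'=\sqrt j\,p_{j-1},\qquad p_j''=xp_j'-jp_j .$$

The third gives $\ell''(a)\ge am/2-n$, so that

$$2s^2\le(a-m)^2+4n-a^2.$$

The first two give

$$a-m=\sqrt{n+1}\,y_0y_1,\qquad\text{where } y_i=\frac{p_{n+1-i}(a)}{\sqrt{K(a,a)}}.$$

We have $\sum_{i=1}^{n+1}y_i^2=1$, and $y_0$ is bounded by the recurrence. Any coordinatewise limit point of $(y_i)$ satisfies $y_{i-1}+y_{i+1}=2y_i$ for $i\ge1$. It is therefore affine in $i$ and square summable, so it is zero. Thus $a-m=o(\sqrt n)$ and $s=o(\sqrt n)$, which proves (10).

By (10), $Y/m\to1$ in probability, so $\theta_\infty\to1$. Fix $T>0$. Since $|a-x_j|^{-1}\le s=o(m)$ for $j\ge1$, we have uniformly for $|u|\le T$,

$$\log\ell(a+u/m)^2=2\sum_{j\ge1}\log\left(1+\frac u{m(a-x_j)}\right)=u+o(1).$$

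By (3), $1-\theta(a+u/m)\to e^{-u}$ uniformly for $u\in[0,T]$. Outside $[a,a+T/m]$, the properties listed after (3) give $1-\theta\le e^{-T}+o(1)$ uniformly.

Let $t>a$, and put $u=\min(T,m(t-a))$. For large $n$, the interval $[-t,t]$ contains $[a-T/m,a+u/m]$. Uniformly in $t$,

$$\int_a^{a+u/m}(1-\theta)\ell^2dx=\frac{u+o(1)}m,\qquad \int_{-t}^t\ell^2dx\ge\frac{e^u-e^{-T}+o(1)}m .$$

Since $u\le e^u/e$, the uniform distribution $\nu$ on $[-t,t]$ satisfies

$$\int(1-\theta)\ell^2d\nu\le\kappa\int\ell^2d\nu,\qquad \kappa=e^{-T}+\frac1{e(1-e^{-T})}+o(1),$$

with $\kappa$ independent of $t$. For $0\le t\le a$, the same inequality follows from the bound on $1-\theta$ alone. By mixing, it holds for every symmetric unimodal $\nu\sim\mu$.

Now (5) gives $A(a)-SU(a)\ge(1-\kappa)\lambda(a)$ and $A(a)-F(a)\le\lambda(a)$. Hence $\Delta_{2n}(a)\ge1-\kappa$. Letting $n\to\infty$ and then $T\to\infty$ completes the proof. $\square$
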